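# Summarising Recursive Plans That Test Nothing: With a Successor Function, Three Parameters Make Must Literals Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A must literal of a hierarchical plan is an effect that holds however the plan is decomposed. The existing algorithm for plans with variables misses some of these effects, which has been attributed to its not reasoning about conditions. This paper asks what can be computed when there are no conditions at all. We study totally ordered, condition-free plan-libraries with unary belief predicates and a successor function. Recognising a must literal takes polynomial time if event-goals have one parameter, is coNP-complete if they have two, and is undecidable if they have three. For tail-recursive libraries it is decidable with any number of parameters. Without the successor function it is EXPTIME-complete, and PSPACE-complete if there is also no recursion. We conclude by determining how deeply a planner must ground such a library to obtain correct abstract operators.

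## 1 INTRODUCTION

This paper determines how hard it is to find the guaranteed effects of a hierarchical plan that never tests anything. Such effects let a planner treat a compound task as an operator, and let agents coordinate before choosing their decompositions [7, 19]. De Silva, Sardina and Padgham [9] call them *must literals*. They give a sound algorithm that extracts must literals from non-recursive libraries over first-order terms, without grounding, and they leave recursion as future work. They attribute the algorithm's incompleteness to the fact that it does not check entailment of preconditions.

This diagnosis suggests a question. *If every condition in a library is simply true, can all of its must literals be found?* Their algorithm does not find them all. Consider the rule

$$e(X,Y)\leftarrow +p(X);\ -p(Y);\ +p(Y).$$

The algorithm discards $p(X)$, because $-p(Y)$ may undo it. Yet whatever is deleted is added again, so $p(X)$ is a must literal. We show that this pattern of deleting and restoring makes the problem undecidable, once there is recursion and a counter may be passed as $X+1$.

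The closest earlier work is that of Olz, Biundo and Bercher [14]. For ground, totally ordered Hierarchical Task Network (HTN) domains, recursive or not, they compute guaranteed effects exactly and in polynomial time when preconditions are ignored. The subsequent work in [13, 15] also concerns ground models.

In program analysis, aliasing is undecidable even when all paths are deemed executable [10, 16], but those proofs encode words in pointer structures. When the data are counters, ignoring tests usually gives decidability. Affine invariants become computable [12], and so do the reachability relations of counters that are incremented, reset and copied [3]. Our libraries apply only these operations to their parameters.

Our threshold resembles the one for parametric timed automata. There, three clocks give undecidability [2], while two clocks compared with a single unknown are decidable [5]. From [2] we borrow the idea of storing a number by its distance from an unknown bound. Those automata can test for equality, however, and our libraries have no tests.

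The contributions of this paper, all for condition-free libraries with unary belief predicates, are as follows. First, we show that the problem is undecidable with a successor function and three parameters per event-goal. The proof forces unboundedly many equalities merely by requiring that one atom is never restored. Second, we show that the threshold is sharp: the problem is coNP-complete with two parameters and polynomial with one. Finally, we show that the other ingredients are needed too. Decidability returns if recursion is tail recursion, if the ground instance is given, or if there is no function symbol.

## 2 THE CONDITION-FREE FRAMEWORK

We use the fragment of CANPlan [17] studied in [9], with recursion allowed and all conditions removed.

Terms are built from variables, infinitely many constants including $0$, and one unary function symbol $s$. We write $t+j$ for $s^j(t)$, and $j$ for $s^j(0)$. Terms are written out in the input, so these numbers are in unary.

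**Definition 1 (Condition-Free Library).** A *condition-free library* is a finite set of plan-rules
$$e(X_1,\dots,X_k)\leftarrow P_1;\dots;P_m,$$
where the *parameters* $X_i$ are distinct variables. Each step $P_i$ is an addition $+p(t)$, a deletion $-p(t)$, or a subgoal $!e'(\mathbf t)$, and mentions no variables other than the parameters. An empty plan-body is written $\mathit{nil}$. ∎

An action with precondition *true* can be regarded as an event-goal with one rule, which performs its deletions and then its additions.

A successful HTN execution of a ground event-goal, or simply an *execution*, is a finite decomposition tree. Its updates are applied from left to right. Since nothing is tested, it can start from any belief base.

**Definition 2 (Must Literal [9]).** Let $l$ be a literal whose variables occur in $e(\mathbf X)$. Then $l$ is a *must literal* of $e$ if, for every ground instance $e(\mathbf X)\theta$, every initial belief base and every execution, $l\theta$ holds at the end. A substitution $\theta$ for which this fails is a *counterexample*. ∎

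The *must-literal problem* asks, given a library, $e$ and $l$, whether $l$ is a must literal of $e$.

## 3 ASSUMPTIONS

As Definition 1 indicates, belief predicates are unary. We assume that every event-goal has a finite decomposition, so the library is coherent in the sense of [9]. Event-goals without one can be removed in polynomial time, and all our lower bounds respect this assumption. We write $k\ge 1$ for a bound on the number of parameters, and pad shorter argument lists with a constant when convenient.

A library is *tail-recursive* (cf. [1]) if its event-goals can be ranked so that no subgoal has a higher rank than the head of its rule, and a subgoal of equal rank occurs only as the last step.

For the upper bounds we make three simplifications.

* By exchanging additions and deletions if necessary, $l$ is a positive literal $p(t)$.
* Updates of predicates other than $p$ are discarded.
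* We add a rule $\mathit{root}(\mathbf X)\leftarrow -p(t);\ !e(\mathbf X)$, which accounts for $p(t)$ being false initially.

We let $n$ be the size of the resulting library.

## 4 EXACT SUMMARY INFORMATION

We begin with a single ground instance $\theta$. Its *target* is the term $\tau=t\theta$. Write $\tau=o+z$, where $o$ is a constant, and call $z$ the *depth* of $\theta$.

**Definition 3 (Sparing and Losing).** A ground program *spares* $\tau$ if one of its executions contains no $+p(\tau)$. It *loses* $\tau$ if one of its executions contains a $-p(\tau)$ that is not followed by any $+p(\tau)$. ∎

Thus $\theta$ is a counterexample exactly when $\mathit{root}(\mathbf X)\theta$ loses $\tau$. The two notions are the least solutions of the following recurrences.

* **(R1)** An update spares $\tau$ iff it is not $+p(\tau)$. A sequence spares $\tau$ iff all its steps do. An event-goal spares $\tau$ iff the body of one of its rules does.
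* **(R2)** An update loses $\tau$ iff it is $-p(\tau)$. A sequence loses $\tau$ iff some step loses $\tau$ and the steps after it spare $\tau$. An event-goal loses $\tau$ iff the body of one of its rules does.

The *value* of a ground term is $v$ if the term is $o+v$ with $v\le z$, and $\bot$ otherwise. Applying $s$ increments the value, with the conventions $z+1=\bot$ and $\bot+1=\bot$. A term equals $\tau$ iff its value is $z$.

**Theorem 1.** *Whether a given $\theta$ of depth $z$ is a counterexample can be decided in time polynomial in $n(z+2)^k$ and the length of $\theta$. Whether there is any counterexample of depth $z$ can be decided in time polynomial in $n(z+2)^k$.*

PROOF. In (R1) and (R2), arguments matter only through their values. This leaves at most $n(z+2)^k$ event-goals, and the least solutions are found by iteration. For the second claim, try all values of the root's parameters that are consistent with $t\theta=\tau$. For $o$, it suffices to try the constants of the library and one further constant. □

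In particular, the must-literal problem is co-recursively enumerable (co-r.e.).

The next result shows that even the non-recursive libraries of [9] admit no complete polynomial-time summariser, unless P = PSPACE. Its lower bound adapts the usual simulation of machines by Datalog programs [8].

**Theorem 2.** *Without function symbols, the must-literal problem is EXPTIME-complete, and PSPACE-complete for non-recursive libraries. Both lower bounds hold with one predicate and no deletions.*

PROOF. Here $z=0$, so Theorem 1 gives membership in EXPTIME. Without recursion, (R1) and (R2) can be evaluated depth first in polynomial space.

For hardness, take an alternating Turing machine with $m$ binary tape cells. For each state $q$ and head position $i$, introduce an event-goal $e_{q,i}$ with parameters $X_j^0,X_j^1$ for $j\le m$. A tape is encoded with two variables $Z$ and $D$: if cell $j$ holds $b$, then $X_j^b=D$ and $X_j^{1-b}=Z$. A cell is therefore changed by exchanging its two parameters. The rules are as follows.

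* If $q$ is existential, then for each move on reading $b$, one rule performs $+p(X_i^b)$ and posts the successor configuration.
* If $q$ is universal, then for each $b$, one rule performs $+p(X_i^b)$ and posts all successor configurations on reading $b$.
* If $q$ is accepting, there is a rule with body $\mathit{nil}$.
* For coherence, every $e_{q,i}$ has a rule with body $+p(X_1^0);+p(X_1^1)$.

Let $\mathit{main}(Z,D)$ post the initial configuration. When $Z$ and $D$ denote different objects, the executions that never add $p(Z)$ are exactly the accepting computation trees. Identifying $Z$ and $D$ can only create more additions of $p(Z)$. Hence $p(Z)$ is a must literal iff the machine does not accept.

Alternating polynomial space is EXPTIME, and alternating polynomial time is PSPACE [6]. In the latter case, indexing the event-goals by the time step removes the recursion. □

## 5 THREE PARAMETERS

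Theorem 1 settles each ground instance, but a must literal has to hold for all of them. We now show that this quantification cannot be carried out. For a ground term $y$, an interval such as $[y,y+v)$ denotes the terms $y,\dots,y+v-1$.

### 5.1 An illustrative example

Consider the following library.

$$\begin{aligned}
\mathit{main}(Z)&\leftarrow +p(Z);\ !e(0,Z+1)\\
e(Y,U)&\leftarrow\ !e(Y+1,U+1);\ +p(Y);\ +p(U+1)\\
e(Y,U)&\leftarrow\ !e(0,Y)\\
e(Y,U)&\leftarrow -p(Y)
\end{aligned}$$

An execution descends through several *phases*. Each phase repeats the first rule for $e$ some number of times, and ends with one of the other two. Number the phases $1,\dots,m$ from the innermost outwards, and let $v_i$ be the number of repetitions in phase $i$.

The execution deletes $p(v_1)$, and all the additions made by $e$ come afterwards. So for $p(Z)$ to be lost, $Z$ must be $v_1$.

Now take $i\ge2$. Through $Y$, phase $i$ adds $p$ on $[0,v_i)$. It passes $v_i$ to phase $i-1$, which through $U$ adds $p$ on $(v_i,v_i+v_{i-1}]$. Together they cover
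$$[0,\ v_i+v_{i-1}]\setminus\{v_i\}.$$
If $v_{i-1}=Z$, this interval reaches $Z$, and so its single gap $v_i$ must be $Z$.

The remaining additions by $e$ are on $[0,v_1)$ and on terms $Z+j$ with $j\ge1$, and they are harmless. Hence $p(Z)$ is lost exactly when $Z=v_1=\dots=v_m$. Although nothing is tested, all the loops are forced to have the same length.

### 5.2 The reduction

A third parameter lets each phase pass a number to the next.

**Theorem 3.** *For $k=3$, the must-literal problem is co-r.e.-complete, and hence undecidable. This holds for libraries with one predicate, one constant, one deletion, and at most one subgoal per plan-body.*

PROOF. We use machines with finitely many states and one natural number. An *instruction* $\iota=(q,a,r,b,r',q')$, with $1\le a\le b$ and $0\le r\le r'$, leads from $(q,aj+r)$ to $(q',bj+r')$ for every $j\ge0$.

It is undecidable (indeed r.e.-complete) whether such a machine can reach a state $q_h$ from $(q_0,1)$. To see this, encode the two counters of a Minsky machine [11] as a number $2^{c_1}3^{c_2}5^{c_3}$, in which $c_3$ is irrelevant. For the counter with prime $\pi\in\{2,3\}$, take $(a,r,b,r')$ to be:

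* $(1,0,\pi,0)$ for an increment;
* $(\pi,0,5,0)$ for a decrement;
* $(\pi,r,\pi,r)$, for each $0<r<\pi$, for a successful zero test.

The factor $5$ serves only to ensure $a\le b$.

*The library.* Let $A_{u,v}$ be the sequence of steps that adds $p$ on $[X,X+u)$, on $[Y,Y+v)$ and on $(U,U+v]$. There are event-goals $e_q$ and $e_\iota$, with parameters $(X,Y,U)$, for each state $q$ and each instruction $\iota=(q,a,r,b,r',q')$. The rules are:

$$\begin{aligned}
\mathit{main}(Z)&\leftarrow +p(Z);\ !e_{q_h}(0,Z+1,Z+1) &&(1)\\
e_q&\leftarrow\ !e_q(X+1,Y+1,U+1);\ A_{1,1} &&(2)\\
e_{q'}&\leftarrow\ !e_\iota(0,X,Y) &&(3)\\
e_\iota&\leftarrow\ !e_\iota(X+a,Y+b,U+b);\ A_{a,b} &&(4)\\
e_\iota&\leftarrow\ !e_q(0,X+r,Y+r');\ A_{r,r'} &&(5)\\
e_{q_0}&\leftarrow -p(X+1);\ +p(Y+1) &&(6)
\end{aligned}$$

For coherence, each $e_q$ and $e_\iota$ also has a rule with body $\mathit{nil}$. An execution that uses such a rule deletes nothing, so we need only consider executions whose innermost rule is (6).

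*Phases.* A phase consists of repetitions of (2) or (4), closed by one application of (3), (5) or (6). Number the phases $1,\dots,m$ from the innermost outwards. Odd phases belong to states, and even phases to instructions. Phase $1$ belongs to $q_0$, and phase $m$ to $q_h$.

If phase $i$ has $j$ repetitions, put $u_i=v_i=j$ for a state, and put $u_i=aj+r$ and $v_i=bj+r'$ for an instruction. In both cases $u_i\le v_i$.

Suppose phase $i$ is entered with arguments $(0,y,w)$. It then adds $p$ on $[0,u_i)$, $[y,y+v_i)$ and $(w,w+v_i]$. If $i>1$, it passes on the arguments $(0,u_i,y+v_i)$. Phase $1$ also deletes $p(u_1+1)$ and adds $p(y+v_1+1)$. The deletion precedes all these additions.

*Forced equalities.* Put $v_0=1$, and put $g_i=u_{i+1}+v_i$ for $0\le i<m$. The deleted atom is $p(g_0)$.

For $1\le i<m$, phase $i+1$ adds $p$ on $[0,u_{i+1})$, and phase $i$ adds it on $[u_{i+1},g_i)$. Phase $i-1$, or rule (6) when $i=1$, adds it on $(g_i,g_i+v_{i-1}]$. Together they cover
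$$I_i=[0,\ g_i+v_{i-1}]\setminus\{g_i\}.$$
The only other additions after the deletion are on $[0,u_1)$, which lies below $g_0$, and on terms $Z+j$ with $j\ge1$. Thus $p(Z)$ is false at the end iff $Z=g_0$ and $Z$ lies in no $I_i$.

We claim that this holds iff
$$Z=g_0=g_1=\dots=g_{m-1}.\qquad(7)$$
Sufficiency is immediate. For necessity, suppose $g_{i-1}=Z$. Then
$$g_i+v_{i-1}\ \ge\ v_i+v_{i-1}\ \ge\ u_i+v_{i-1}\ =\ g_{i-1}=Z.$$
So $Z\notin I_i$ forces $g_i=Z$, and (7) follows by induction.

*Correctness.* Suppose that (7) holds. Since $u_{2j+1}=v_{2j+1}$, the equation $g_{2j}=g_{2j+1}$ gives $v_{2j}=u_{2j+2}$. The instruction of phase $2j+2$ therefore leads from the state of phase $2j+1$, with number $v_{2j}$, to the state of phase $2j+3$, with number $v_{2j+2}$. As $v_0=1$, this is a run from $(q_0,1)$ to $q_h$.

Conversely, take such a run, with numbers $\kappa_0=1,\kappa_1,\dots,\kappa_J$. Let $m=2J+1$, and choose $Z\ge\max_j\kappa_j$. Set
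$$u_{2j+1}=v_{2j+1}=Z-\kappa_j,\qquad u_{2j+2}=\kappa_j,\qquad v_{2j+2}=\kappa_{j+1}.$$
These numbers describe an execution that satisfies (7).

Hence $p(Z)$ is a must literal of $\mathit{main}$ iff the machine cannot reach $q_h$. Membership in co-r.e. follows from Theorem 1. □

## 6 EXTRACTING MUST LITERALS

We turn to the decidable cases. They all rest on describing a counterexample as a run of a register machine.

### 6.1 The register machine

Given a number $W$, the *view* of a value $v$ is $z-v$ if $v\ne\bot$ and $z-v\le W$, and is $\bot$ otherwise.

Lemma 8 in the Appendix supplies a computable $W\ge n$, polynomial in $n$ for fixed $k$, with the following property. When $z>W$, whether a suffix of a plan-body spares $\tau$ depends only on the views of the parameters, and it does spare $\tau$ if all views are $\bot$.

Depths $z\le W$ are handled by Theorem 1. So fix one of the polynomially many choices of $o$, and suppose $z>W$. Then $t$ is not ground, say $t=X_1+c$.

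The machine has $k$ registers, which hold values. Its states are the event-goals and a final state $f$. Each rule for an event-goal $e$ contributes the following transitions.

* For each subgoal $!e'(\mathbf t)$ in the rule, there is a transition from $e$ to $e'$. It tests that the later steps of the rule spare $\tau$, and then assigns the values of $\mathbf t$ to the registers.
* For each deletion $-p(t')$ in the rule, there is a transition from $e$ to $f$. It makes the same test on the later steps, and then assigns the value of $t'$ to the first register and $\bot$ to the others.

By (R2), a counterexample with target $o+z$ exists iff the machine can start at $\mathit{root}$, with first register $z-c$ and the others arbitrary, and reach $f$ with first register $z$. We call such a run *accepting*.

For $k\le2$, we split transitions into edges of three kinds:

* an *increment* of one register;
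* an *overwrite* of one register with $0$, with $\bot$, or with the value of the other register;
* a *test* on the views, which succeeds whenever they are all $\bot$.

An exchange of the two registers is remembered in the state instead of being performed. We arrange that a state entered by an overwrite has no other incoming edge. Let $N\ge W+3$ bound the number of states. It is polynomial in $n$.

### 6.2 Two parameters

The configuration immediately after an overwrite is a *checkpoint*. One register has retained some value $v$, and the other holds $0$, $\bot$ or $v$, as determined by the state $q$. We denote the checkpoint by $(q,v)$, and call $v$ its value. The checkpoint is *deep* if $v\neq\bot$ and $v\le z-12N^7$. We use the following fact repeatedly.

**(S)** From a deep checkpoint, every path of at most $11N^7$ edges passes all its tests.

Indeed, all values along such a path are $\bot$ or below $z-W$.

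A *pump* of gain $g\ge1$ at $q$ is a cycle of at most $4N$ edges whose assignments, executed symbolically, turn $(q,v)$ into $(q,v+g)$. A *piece* is any of the following:

* a single edge;
* an overwrite-free run;
* a repetition of one pump, leading from $(q,v)$ to a deep checkpoint $(q,v+jg)$.

By (S), a piece of the third kind always passes its tests. Lemma 10 in the Appendix shows that polynomially many pieces suffice to reach any reachable configuration.

**Theorem 4.** *For $k=2$, the must-literal problem is coNP-complete.*

PROOF. *Membership.* We describe an accepting run by an existential Presburger formula in which $z$ is a variable. The value $\bot$ is represented by the integer $z+1$.

Guess the $O(N^{15})$ pieces of Lemma 10, with their end states and pumps. Single edges and repetitions of a given pump are described by linear constraints.

In an overwrite-free run, each register moves monotonically through at most $W+3$ *zones*: the values below $z-W$, each of the next $W+1$ values, and $\bot$. The run thus consists of $O(W)$ single edges and $O(W)$ stretches with constant zones. We guess these zones too.

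A stretch is a path that uses only increments and the tests satisfied in its zones. Each register other than $\bot$ grows by its number of increments, and must start and end in the guessed zone. By [20], the edge-count vectors of the paths between two vertices of a finite graph are defined by an existential Presburger formula computable in polynomial time. So each stretch has a description of polynomial size.

Satisfiability of existential Presburger formulas is in NP, and satisfiable ones have solutions of polynomial bit length [4]. The existence of a counterexample is therefore in NP.

*Hardness.* Take a CNF formula with clauses $1,\dots,m$. As in [18], associate a different small prime with each variable. For a literal $\lambda$, let $\pi_\lambda$ be the prime of its variable. Let $r_\lambda$ be $1$ if $\lambda$ is positive, and $0$ otherwise. Let $B_v$ add $p$ on $[Y,Y+v)$ and on $(U,U+v]$. With $\lambda$ ranging over the literals of clause $i$, take the rules

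$$\begin{aligned}
\mathit{main}(Z)&\leftarrow +p(Z);\ !c_m(0,Z+1)\\
c_i(Y,U)&\leftarrow\ !d_{i,\lambda}(Y,U)\\
d_{i,\lambda}(Y,U)&\leftarrow\ !d_{i,\lambda}(Y+\pi_\lambda,U+\pi_\lambda);\ B_{\pi_\lambda}\\
d_{i,\lambda}(Y,U)&\leftarrow\ !c_{i-1}(0,Y+r_\lambda);\ B_{r_\lambda}\\
c_0(Y,U)&\leftarrow -p(U).
\end{aligned}$$

Phase $i$ chooses a literal $\lambda$ of clause $i$, and advances by any $v_i\equiv r_\lambda\pmod{\pi_\lambda}$. The deletion and additions are exactly those of Section 5.1, so $p(Z)$ is lost iff $Z=v_1=\dots=v_m$.

A counterexample is thus a number $z$ such that every clause has a literal $\lambda$ with $z\equiv r_\lambda\pmod{\pi_\lambda}$. By the Chinese remainder theorem, one exists iff the formula is satisfiable. □

### 6.3 One parameter, and tail recursion

**Theorem 5.** *For $k=1$, the must-literal problem is solvable in polynomial time.*

PROOF. By Theorem 1, it suffices to show that an accepting run for some $z>W+2N$ yields one for a smaller $z>W$.

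Before the first overwrite, the views do not depend on $z$, because the register starts at $z-c$ with $c\le W$. If there is no overwrite, then $z=W+1$ works.

Otherwise the last overwrite writes $0$. Replace the part of the run from just after the first overwrite to just after the last by a simple path. Its values are $\bot$ or less than $N$.

After the last overwrite, the register passes through $0,1,\dots,N$, so two of these values are held in the same state. Remove the part between them, which has $\gamma$ increments for some $1\le\gamma\le N$, and decrease $z$ by $\gamma$. The new $z$ exceeds $W+N$. Hence all views from the first overwrite up to the cut are $\bot$, and all later views are unchanged. □

The library in Theorem 3 performs additions after its recursive calls have returned. This is essential.

**Theorem 6.** *For tail-recursive libraries, the must-literal problem is decidable, for any number of parameters.*

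PROOF. Consider the machine of Section 6.1, before its transitions are split. A transition with a non-trivial test either lowers the rank or enters $f$. So a run makes at most $n$ such tests.

Represent each register by the number of occurrences of $s$ in its term. Record in the state which of these terms are built on $o$. Views are then Presburger definable from the registers and $z$.

Each assignment is an affine map whose matrix has entries in $\{0,1\}$ and at most one $1$ per row. Such matrices form a finite monoid. By [3, Theorem 4.1], if the edges of a finite graph apply affine maps to integer vectors, and their matrices generate a finite monoid, then the reachability relation between any two states is effectively Presburger definable.

Apply this to the parts of a run between consecutive non-trivial tests, and take the disjunction over the finitely many sequences of such tests. The result is a Presburger sentence stating that an accepting run exists for some $z>W$. □

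## 7 AN APPLICATION TO PLANNING

In [9], must literals become the postconditions of abstract operators. One might try to improve these operators by grounding the library up to some depth, applying Theorem 1, and keeping the literals that hold in every instance examined. Our results say how deep such a grounding must be.

**Corollary 7.** *Let $F_k(n)$ be the least depth such that, in condition-free libraries of size at most $n$ with $k$ parameters, every literal that has a counterexample has one of at most that depth. Then $F_1$ is polynomially bounded, $F_2(n)=2^{n^{\Theta(1)}}$, and $F_3$ has no computable upper bound.*

PROOF. The bound on $F_1$ is in the proof of Theorem 5. The upper bound on $F_2$ follows from the bit length of solutions in the proof of Theorem 4.

For the lower bound on $F_2$, apply the reduction of Theorem 4 to $x_1\wedge\neg x_2\wedge\dots\wedge\neg x_m$. The library has size polynomial in $m$. Its counterexamples exist, and each is a non-zero multiple of $m-1$ distinct primes.

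Finally, a computable bound on $F_3$, together with Theorem 1, would contradict Theorem 3. □

## 8 DISCUSSION & FUTURE WORK

We have shown that conditions are not the only obstacle to complete summaries. Even in their absence, variables make the problem PSPACE-hard. Recursion and a successor function make it undecidable, and the threshold is three parameters. For a fixed number of parameters, the difficulty lies entirely in treating the variables without grounding, since each ground instance is solvable in polynomial time.

Our upper bounds assume unary predicates, a single unary function symbol, totally ordered bodies, and no variables other than parameters. Some such restriction is necessary. With two unary function symbols and a binary predicate, two parameters already give undecidability, by the encoding of Post's correspondence problem familiar from alias analysis [16]. One adds $p(Z,Z)$, builds the two words in the two parameters, and deletes $p(X,Y)$.

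We do not know whether two parameters remain decidable when only one of these two extensions is made. The exact complexity of the tail-recursive case also remains open.

## Appendix

The first lemma justifies the tests of the register machine.

**Lemma 8.** *Let $T_0=0$, $T_{i+1}=n^2(T_i+2)^k$ and $W=T_{k+1}$. Let $S$ be a suffix of a plan-body. For $z>W$, whether an instance of $S$ spares $\tau$ is a function of the views of its parameters alone. This function is computable in time polynomial in $n(W+2)^k$, and is true when all views are $\bot$.*

PROOF. Execute $S$ symbolically, leaving its parameters as variables. Every update is then on a term $X_i+j$, or on a constant plus $j$. We call $j$ its *offset*.

For $\mathbf d\in(\mathbb N\cup\{\bot\})^k$, say that $S$ *misses* $\mathbf d$ if some symbolic execution contains no $+p(X_i+d_i)$ with $d_i\ne\bot$. The vector $(\bot,\dots,\bot)$ is always missed, since every event-goal has a finite decomposition.

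Missing obeys the analogue of (R1). An argument $X_i+j$ receives the entry $d_i-j$ if this is a natural number, and $\bot$ otherwise. A ground argument receives $\bot$. If the numerical entries of $\mathbf d$ are at most $T$, the recurrence has fewer than $n(T+2)^k$ unknowns. It can thus be solved by iteration, and a witness, if there is one, can be chosen of height at most $n(T+2)^k$. All offsets in that witness are at most $n^2(T+2)^k$.

We claim that $S$ spares $\tau$ iff it misses the vector of views. The forward direction is immediate.

For the converse, consider the *distances* $z-v_i$ of the parameters with values $v_i\ne\bot$. There are at most $k$ of them, so one of the $k+1$ intervals $(T_j,T_{j+1}]$, for $0\le j\le k$, contains none. Keep the distances that are at most $T_j$, and replace the other entries by $\bot$.

The suffix $S$ misses this vector too, by a witness whose offsets are at most $T_{j+1}$. The discarded distances all exceed $T_{j+1}$, and so does $z$. Hence this witness never adds $p(\tau)$. □

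The remaining lemmas concern the two-register machine, whose registers we call $x$ and $y$. The next one shows that a large value can be lowered if it is about to be discarded.

**Lemma 9.** *Let $1\le h\le2N$. Suppose an overwrite-free run leads from state $q$, with $(x,y)=(u,0)$, to state $q'$ with $y=w$. Suppose also that $u>5N^6$ and $u,w\le z-12N^7$. Then, for some multiple $\delta$ of $h$ with $0<\delta\le4N^6$, an overwrite-free run leads from $q$, with $(x,y)=(u-\delta,0)$, to $q'$ with $y=w$.*

PROOF. In any overwrite-free run that ends with $y=w$, the view of $y$ is always $\bot$. If $x$ never reaches $z-W$, take $\delta=h$ and the same path.

Otherwise, split the run as $\rho_1\rho_2$, just before the increment that takes $x$ to $z-W$. Both views are $\bot$ on $\rho_1$, and $x$ gains at least $N$ there. Hence some simple cycle $\Gamma$, made of edges of $\rho_1$, adds $\alpha$ to $x$ and $\beta$ to $y$, with $1\le\alpha\le N$ and $0\le\beta\le N$.

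Suppose we insert $j$ copies of $\Gamma$ into $\rho_1$ and start from $u-j\alpha$. This leaves the values of $x$ on $\rho_2$ unchanged, and increases those of $y$ by $j\beta$. If $\beta=0$, take $j=h$ and we are done. Otherwise put $K=N^2h\beta\le2N^4$. There are two cases.

*Case 1: $y$ gains at least $K$ on $\rho_2$.* On $\rho_2$, register $x$ takes at most $W+3\le N$ values. Consider the $K+1$ moments at which $y$ has first gained $0,1,\dots,K$ on $\rho_2$. Two of them agree on the state, on $x$, and on $y$ modulo $h\beta$.

Remove the part between these two moments. This lowers $y$ by $j\beta$, where $j$ is a positive multiple of $h$ and $j\le N^2h$. Compensate by inserting $j$ copies of $\Gamma$ into $\rho_1$. The remaining tests of $\rho_2$ see the same views as before, and $\delta=j\alpha\le2N^4$.

*Case 2: $y$ gains less than $K$ on $\rho_2$.* Remove from $\rho_2$ the cycles that do not change $y$, until fewer than $NK$ edges remain. Take $\delta=hNK\le4N^6$. Now $x$ stays below $z-W$ throughout, so every test succeeds. □

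**Lemma 10.** *For every $z>W$, if one configuration is reachable from another, then it is reachable by a run consisting of $O(N^{15})$ pieces.*

PROOF. Take a shortest run. It repeats no configuration, so it has $O(N^8)$ checkpoints that are not deep. These separate the deep checkpoints into $O(N^8)$ maximal blocks.

Consecutive checkpoints are joined by two pieces, namely an overwrite-free run and an edge. It therefore suffices to show that, in a block $C_1,\dots,C_m$, we can reach $C_m$ from $C_1$ with $O(N^7)$ pieces.

*Descent.* We trace values through a weighted graph $G$, whose at most $2N$ vertices are the pairs (state, register). An edge from $q$ to $q'$ gives an arc from $(q,r)$ to $(q',r')$ whenever the new value of $r'$ is obtained from the old value of $r$. The arc has weight $1$ if the edge increments that value, and $0$ otherwise.

Tracing a numerical value backwards along the run gives a path in $G$, its *line of descent*. The line stops when it meets an overwrite with $0$. At every checkpoint it passes without stopping, it is in a register that holds the checkpoint's value.

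*Claim. If the value of $C_j$ descends from the value of $C_i$, then $C_j$ is reachable from $C_i$ with $O(N^2)$ pieces.*

Label each of $C_i,\dots,C_j$ with its vertex on the line of descent. If such a vertex lies on a closed path of positive weight, then it lies on one with at most $4N$ arcs. This closed path is a pump, of gain $g\le4N$. Fix one such pump for the vertex, and extend the label by the checkpoint's value modulo $g$. There are at most $8N^2$ labels.

Take two checkpoints with the same label. If their vertex has no pump, they are equal. If it has one, the later checkpoint is reached from the earlier by repeating that pump, which is a single piece.

So jump to the last checkpoint that has the current label, follow the original run to the next checkpoint, and repeat. Each label is used once, which proves the Claim.

*The last value.* If the value of $C_m$ descends from that of $C_1$, the Claim finishes the proof. Otherwise it descends from a $0$ written at some $C_j$ with $j<m$. By the Claim, $C_m$ is reachable from $C_{j+1}$ with $O(N^2)$ pieces.

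By symmetry, let $C_j$ have state $q$ and $(x,y)=(v,0)$. From $C_j$, an overwrite-free run takes $y$ to the value $w$ of $C_{j+1}$, and then $x$ is overwritten. The checkpoint $C_{j+1}$ thus does not depend on the final value of $x$.

If $v$ descends from the value of $C_1$, or $j=1$, a second use of the Claim finishes the proof. Otherwise $v$ descends from a $0$ written at some $C_i$ with $i<j$. Let $V$ be the set of weights of the paths in $G$ from the vertex where this $0$ was written to $(q,x)$. Then $v\in V$.

*Replacing $v$.* We find $u\in V$, with $u\le5N^6$, such that two pieces lead from the checkpoint $(q,u)$ to $C_{j+1}$. If $v\le5N^6$, take $u=v$.

Otherwise, the line of descent of $v$ visits a vertex of a simple cycle with weight $h$, where $1\le h\le2N$. Shorten the line separately before and after this visit, preserving weights modulo $h$. This gives a path of weight less than $4Nh\le8N^2$. Inserting copies of the cycle shows that $V$ contains every $u\ge8N^2$ with $u\equiv v\pmod h$.

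Now apply Lemma 9 repeatedly, starting from $v$. We arrive at some $u\equiv v\pmod h$ with $N^6<u\le5N^6$, from which $y$ can still be taken to $w$ in the required state. Since $N^6\ge8N^2$, this $u$ is in $V$.

*Reaching $(q,u)$.* By deleting cycles of weight $0$, we obtain a path in $G$ that witnesses $u\in V$ and has at most $2N(u+1)$ arcs. Precede the corresponding edges by a simple path from the state of $C_1$ to the state of $C_i$. The result has at most
$$N+2N(5N^6+1)\le11N^7$$
edges. By (S), it is a run from $C_1$ to $(q,u)$.

Counting each of its edges as a piece, we reach $(q,u)$, then $C_{j+1}$, and finally $C_m$, with $O(N^7)$ pieces. □
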